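# The shape of the canonical space of conditional belief hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchies of conditional beliefs form a canonical type space (Battigalli and Siniscalchi 1999, De Vito 2023). We ask which topological spaces arise in this way. Suppose that the set of states is finite, has at least two elements, and is itself a conditioning event. We show that the canonical spaces are then, up to homeomorphism, exactly the non-empty compact Hilbert cube manifolds. In particular, they can be disconnected, and no algorithm decides whether a given one is a Hilbert cube, as the space of ordinary hierarchies is. In the same setting, only the cube occurs if the chain rule is strengthened to Siniscalchi's (2022) consistency. For Souslin spaces of states and countably many Borel conditioning events, the connected components of canonical spaces are, up to homotopy equivalence, exactly the non-empty connected metrizable Souslin spaces.

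## 1 Introduction

In the epistemic analysis of sequential games, a player holds one belief for each event that she may come to observe. These beliefs are linked by the chain rule and form a *conditional probability system* (CPS). Iterating over beliefs about beliefs yields a *canonical space* $H_i$ of hierarchies for each player $i$. Battigalli and Siniscalchi (1999) construct this space for clopen conditioning events. De Vito (2023) extends the construction to Borel events and uses it as the benchmark against which complete type structures are measured.

What does $H_i$ look like? For ordinary beliefs over a finite set $S$ with at least two states, the answer is classical. The space of hierarchies is homeomorphic to an infinite-dimensional compact convex set of measures, and hence to the Hilbert cube $Q=[0,1]^{\mathbb N}$.

Two statements in De Vito (2023) suggest that the conditional case is equally simple. One is that the projections from longer to shorter hierarchies are open, as projections of a product are. The other is that every result of that paper holds both for CPSs and for the *consistent* CPSs of Siniscalchi (2022). Yet the chain rule is not a convex restriction, and the shape of $H_i$ turns out to depend heavily on the conditioning events.

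Let $S$ be finite, with at least two states, and let $S$ be a conditioning event of each player. Write $H_i^1$ for the space of first-order beliefs. Our main result (Theorem 1) has two parts:

(i) $H_i$ is homeomorphic to $H_i^1\times Q$, and so it is a compact Hilbert cube manifold;

(ii) every non-empty compact Hilbert cube manifold is homeomorphic to some such $H_i$.

Thus $H_i$ can have the homotopy type of any non-empty finite simplicial complex. Ten states suffice to disconnect it. The conditioning events that we use come from finite games with perfect recall, and it is undecidable whether they lead to a cube (Corollary 1).

The two notions of conditional belief part ways here: under the same assumptions, consistent CPSs always give a cube (Theorem 2). In De Vito's general framework, every non-empty connected metrizable Souslin space is homotopy equivalent to a component of a canonical space (Theorem 3). We also show that the projections between hierarchies need not be open. The homeomorphism in (i) therefore cannot, in general, preserve first-order beliefs.

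The idea behind (ii) is as follows. Suppose that conditional odds around a cycle of states do not multiply to one. Then the cycle is null given any conditioning event that contains it, which forces certainty about neighboring states. On a toroidal grid, rows and columns can force each other in this way. We use this mechanism to impose an arbitrary simplicial constraint on the remaining beliefs, and we arrange that the beliefs escaping the constraint lie in a contractible set.

**Related literature.** McLennan (1989) proves that the CPSs on a finite set form a ball when *every* non-empty subset is a conditioning event. Monderer, Samet and Shapley (1992) and Matúš (2003) map this space onto explicit polytopes. The closest work is Morton (2013), who allows any finite family of events. He shows that the arrays satisfying all polynomial relations among the conditionals of a single distribution form a polytope, up to homeomorphism. These arrays are the consistent CPSs, and Theorem 2 relies on his result. Theorem 1 concerns the larger set defined by the chain rule alone.

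Multiplicative conditions along cycles go back to Császár (1955). Biesel et al. (2025) use cohomology to study whether given measures have a shared prior. Their topological space is built from one array of measures, whereas ours is the space of all arrays. Part (ii) is a universality theorem, of the kind proved for Nash equilibria by Datta (2003) and by Balkenborg and Vermeulen (2014). The ordinary case mentioned above follows from Mertens and Zamir (1985) and Keller (1931).

**Structure of the paper.** Section 2 collects results from topology. Section 3 studies spaces of CPSs, and Section 4 recalls the canonical space. Section 5 contains the main results, which are discussed in Section 6. The longer proofs are in Appendices A–C.

## 2 Preliminaries

All spaces are metrizable. A **Souslin** space is a continuous image of a Polish space. The set $\Delta(X)$ of Borel probability measures on $X$ carries the topology of weak convergence, and $\delta_x$ is the point mass at $x$. We write $X\cong Y$ if $X$ and $Y$ are homeomorphic.

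A **$Q$-manifold** is a non-empty separable space locally homeomorphic to open subsets of $Q$. "ANR" stands for absolute neighborhood retract. Compact semialgebraic sets are triangulable, hence ANRs, and their images under coordinate projections are again compact semialgebraic (Bochnak, Coste and Roy 1998). For a simplicial complex $K$ with vertex set $\{1,\dots,n\}$, we let
$$|K|:=\{p\in\Delta(\{1,\dots,n\}):\operatorname{supp}p\in K\}.$$

We use three standard results; see also van Mill (1989).

**Fact 1** (Hanner 1951). *Let $X$ be a compact metric space. Suppose that, for every $\varepsilon>0$, the identity of $X$ is homotopic to a map that factors through a compact ANR, by a homotopy whose tracks have diameter at most $\varepsilon$. Then $X$ is an ANR.*

**Fact 2** (Toruńczyk 1980). *Let $X$ be a non-empty compact ANR. Suppose that, for every $\varepsilon>0$, there are two continuous maps $X\to X$ that are $\varepsilon$-close to the identity and have disjoint images. Then $X$ is a $Q$-manifold.*

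We call a continuous surjection between compact ANRs a **CE map** if all its fibers are contractible. This is a special case of a cell-like map.

**Fact 3** (see Chapman 1976).

*(i) If $M$ is a compact $Q$-manifold, then $M\cong M\times Q$, and $M\cong|K|\times Q$ for some finite simplicial complex $K$.*

*(ii) If there is a CE map from $X$ onto $Y$, then $X\times Q\cong Y\times Q$. In particular, $X\times Q\cong Q$ for every contractible compact ANR $X$.*

## 3 Conditional probability systems

Fix a Souslin space $S$ and a non-empty countable family $\mathcal B$ of non-empty Borel subsets, the **conditioning events**.

**Definition 1.** A **CPS** is an array $\mu=(\mu(\cdot|B))_{B\in\mathcal B}\in\Delta(S)^{\mathcal B}$ with $\mu(B|B)=1$ for all $B\in\mathcal B$ that satisfies the **chain rule**:
$$\mu(E|C)=\mu(E|B)\,\mu(B|C)\quad\text{for all }B\subseteq C\text{ in }\mathcal B\text{ and all Borel }E\subseteq B.$$
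It is **consistent** if, for all $B_1,\dots,B_L\in\mathcal B$ and all Borel $E\subseteq B_1\cap B_L$,
$$\mu(E|B_1)\prod_{\ell<L}\mu(B_\ell\cap B_{\ell+1}|B_{\ell+1})=\mu(E|B_L)\prod_{\ell<L}\mu(B_\ell\cap B_{\ell+1}|B_\ell).\tag{3.1}$$

The spaces of CPSs and of consistent CPSs, with the topology inherited from $\Delta(S)^{\mathcal B}$, are denoted by $\Delta^{\mathcal B}(S)$ and $\widehat\Delta^{\mathcal B}(S)$.

Given a non-empty Souslin space $T$, the conditioning events of $S\times T$ are the sets $B\times T$. We write $\Delta^{\mathcal B}(S\times T)$ for the resulting space of CPSs, $\mu(\cdot|B)$ for $\mu(\cdot|B\times T)$, and $\pi(\mu)$ for the array of marginals on $S$. On $S\times T$, both the chain rule and consistency are families of conditions of the form
$$\alpha\,\mu(E|B)=\alpha'\,\mu(E|B')\quad\text{for all Borel }E\subseteq(B\cap B')\times T,\tag{3.2}$$
where $\alpha$ and $\alpha'$ are finite products of probabilities specified by $\pi(\mu)$.

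For $t\in T$ and $\nu\in\Delta^{\mathcal B}(S)$, let $\sigma_t(\nu):=(\nu(\cdot|B)\otimes\delta_t)_{B\in\mathcal B}$. The map $\sigma_t$ is a continuous right inverse of $\pi$, and it preserves consistency.

**Lemma 1.** *The fibers of $\pi:\Delta^{\mathcal B}(S\times T)\to\Delta^{\mathcal B}(S)$ are non-empty and convex. For every $A\subseteq\Delta^{\mathcal B}(S)$, the restriction $\pi^{-1}(A)\to A$ is a homotopy equivalence. The same holds for consistent CPSs.*

**Proof.** Once $\pi(\mu)$ is fixed, the conditions (3.2) are linear, so the fibers are convex. Hence $(\mu,\lambda)\mapsto(1-\lambda)\mu+\lambda\sigma_t(\pi(\mu))$ is a fiber-preserving homotopy from the identity to $\sigma_t\circ\pi$. ∎

The next result, proved in Appendix A, takes the place of Keller's theorem.

**Proposition 1.** *If $S$ is finite and $T$ is infinite and compact, then $\Delta^{\mathcal B}(S\times T)$ is a compact $Q$-manifold homeomorphic to $\Delta^{\mathcal B}(S)\times Q$. The same holds with $\widehat\Delta$ in place of $\Delta$.*

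Our conditioning events will come from finite simple graphs with oriented edges. Vertices are states, and each edge is a two-element conditioning event. A belief given an edge $e=(s\to s')$ is described by the probability $y_e$ of its head $s'$, which we call the **value** of $e$.

A **prior** on a set $C$ of vertices is a measure $p\in\Delta(C)$ that satisfies the chain rule with every edge contained in $C$:
$$p(s)\,y_e=p(s')(1-y_e)\quad\text{for every edge }e=(s\to s')\text{ in }C.\tag{3.3}$$
A directed cycle $W$ is **balanced** if $\prod_e y_e=\prod_e(1-y_e)$, where $e$ ranges over its edges. A **crown** on $W$ consists of the vertices of $W$ and some further vertices, called **pendant**. We require that the only edges within a crown be those of $W$ and, for each pendant vertex, one edge joining it to $W$.

**Lemma 2.** *Let $W$ be a directed cycle.*

*(i) A crown on $W$ has a prior if and only if $W$ is balanced or some pendant vertex has probability one given its edge. If $W$ is not balanced, every prior on the crown vanishes on $W$.*

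*(ii) Let $J$ be a set of edges of $W$. The set of balanced value vectors with $y_e=1$ for all $e\in J$ is empty if $J$ contains every edge of $W$. Otherwise it is non-empty and contractible.*

The proof is in Appendix A.

**Example 1.** Let $G:=\mathbb Z_3\times\mathbb Z_3$, with edges $(r,c)\to(r,c+1)$ and $(r,c)\to(r+1,c)$. The rows $R_r:=\{r\}\times\mathbb Z_3$ and the columns $L_c:=\mathbb Z_3\times\{c\}$ are directed cycles. Let $\mathcal G$ consist of the edges and the crowns
$$R_r\cup\{(r+1,c)\},\qquad L_c\cup\{(r,c+1)\}.$$
Let $\gamma$ assign probability one to the head of each edge and to the pendant vertex of each crown. The only proper inclusions in $\mathcal G$ are those of edges in crowns, and (3.3) holds, so $\gamma$ is a CPS.

Suppose that a CPS has $y_e>1/2$ for every edge. Then no row or column is balanced. By Lemma 2.(i), each crown is certain of its pendant vertex, and each pendant edge has value one. Every edge is pendant in some crown, so the CPS is $\gamma$. Hence *$\gamma$ is an isolated point of $\Delta^{\mathcal G}(G)$*.

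Every vertex is the tail of an edge. Therefore, in any CPS that extends $\gamma$,
$$\mu(G|C)=0\quad\text{for every conditioning event }C\supseteq G.\tag{3.4}$$
In particular, for $S:=G\cup\{*\}$ and $\mathcal B:=\mathcal G\cup\{S\}$, the CPS $\gamma$ has a unique extension, which is isolated in $\Delta^{\mathcal B}(S)$. This space also contains the conditionals of every full-support measure, so it is disconnected.

## 4 The canonical space of hierarchies

There are two players, $i$ and $j$. They share a Souslin space $S$, and each player $i$ has a countable family $\mathcal B_i$ of conditioning events. We assume throughout that $S\in\mathcal B_i$ and that $S$ has at least two elements. We call $(S,(\mathcal B_i)_i)$ an **environment**, and say that it is **finite** if $S$ is.

Let $H_i^1:=\Delta^{\mathcal B_i}(S)$. Recursively, $H_i^{n+1}$ consists of the tuples
$$(\mu^1,\dots,\mu^{n+1})\in H_i^n\times\Delta^{\mathcal B_i}(S\times H_j^n)$$
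in which $\mu^n$ is the marginal of $\mu^{n+1}$. The **canonical space** $H_i$ is the projective limit of these spaces. Using consistent CPSs at every step gives spaces $\widehat H_i^n$ and $\widehat H_i$.

**Fact 4** (De Vito 2023, Remark 2, Proposition 1, and Section E of the Supplementary Appendix). *The space $H_i$ is Souslin, and it is compact if $S$ is finite. There is a homeomorphism $H_i\cong\Delta^{\mathcal B_i}(S\times H_j)$ that turns the projection $H_i\to H_i^1$ into $\pi$. The analogous statements hold for $\widehat H_i$.*

For CPSs on a finite set, this is due to Battigalli and Siniscalchi (1999). By Lemma 1, $H_i$ is homotopy equivalent to $H_i^1$ in every environment. Example 1 thus gives a disconnected canonical space over ten states.

## 5 The shape of the canonical space

### 5.1 Which spaces arise in finite environments

**Theorem 1.**

*(i) In every finite environment, $H_i$ is a compact $Q$-manifold, and $H_i\cong H_i^1\times Q$.*

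*(ii) For any compact $Q$-manifolds $M_i$ and $M_j$, there is a finite environment in which $H_i\cong M_i$ and $H_j\cong M_j$.*

Part (ii) rests on the following construction, which is carried out in Appendix B.

**Lemma 3.** *Let $K$ be a simplicial complex with $n\ge2$ vertices, and let $S$ be a finite set with at least $8n+9$ elements. One can compute from $K$ and $S$ a family $\mathcal B$ of conditioning events, with $S\in\mathcal B$, such that*
$$\Delta^{\mathcal B}(S)\times Q\cong|K|\times Q.$$

**Proof of Theorem 1.** Part (i): Distinct full-support measures on $S$ induce distinct CPSs, so $H_j^1$ is infinite. By Fact 4 and Lemma 1, $H_j$ is compact and maps onto $H_j^1$. Now apply Proposition 1 with $T=H_j$, and use Fact 4 again.

Part (ii): By Fact 3.(i), $M_i\cong|K_i|\times Q$ for a finite complex $K_i$, and likewise for $j$. A complex with a single vertex can be replaced by an edge. Take $S$ large enough for both complexes, and obtain $\mathcal B_i$ and $\mathcal B_j$ from Lemma 3. By part (i),
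$$H_i\cong\Delta^{\mathcal B_i}(S)\times Q\cong|K_i|\times Q\cong M_i,$$
and likewise for $j$. ∎

**Corollary 1.** *In a finite environment, $H_i\cong Q$ if and only if $H_i^1$ is contractible. No algorithm decides, given a finite environment, whether this is the case.*

**Proof.** The equivalence follows from Theorem 1.(i) and Fact 3.(ii). By Lemma 3, an algorithm would decide whether a finite simplicial complex is contractible. That problem is undecidable by a result of Novikov; see Tancer (2016, Appendix). ∎

Theorem 1 also shows that fixed-point arguments on the canonical space need a separate justification. If $M_i$ is the product of a circle and $Q$, then $H_i$ has a continuous self-map without fixed points.

### 5.2 When the canonical space is a cube

Say that $\mathcal B$ is **tree-like** if, for each $B\in\mathcal B$, the members of $\mathcal B$ that contain $B$ are totally ordered by inclusion.

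**Theorem 2.** *Fix a finite environment.*

*(i) If $\mathcal B_i$ is tree-like, then $H_i\cong Q$.*

*(ii) Whatever the conditioning events, $\widehat H_i\cong Q$.*

**Proof.** Part (i): Write $\mathcal B$ for $\mathcal B_i$. If $\mathcal B\ne\{S\}$, pick a minimal $B\in\mathcal B$ and let $C$ be its smallest proper superset in $\mathcal B$. Fix a CPS $\mu$ for $\mathcal B\setminus\{B\}$. If $\mu(\cdot|B)\in\Delta(B)$ satisfies the chain rule with $C$, it does so with every conditioning event $C'\supseteq C$, since for $E\subseteq B$
$$\mu(E|C')=\mu(E|B)\,\mu(B|C)\,\mu(C|C')=\mu(E|B)\,\mu(B|C').$$
So $\mu$ has exactly one extension to $\mathcal B$ if $\mu(B|C)>0$, and a simplex of extensions otherwise. Forgetting $B$ is therefore a CE map. Repeating this step leads to $\Delta(S)$, and Fact 3.(ii) gives $H_i^1\times Q\cong Q$. Theorem 1.(i) yields the result.

Part (ii): The proof of Theorem 1.(i) gives $\widehat H_i\cong\widehat H_i^1\times Q$. By a theorem of Morton (2013), stated and translated into our setting in Appendix C, $\widehat H_i^1$ is homeomorphic to a convex polytope. Apply Fact 3.(ii). ∎

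### 5.3 Which components arise in general environments

Connected components are closed, so the components of a canonical space are Souslin spaces by Fact 4. Up to homotopy, nothing more can be said about them.

**Theorem 3.** *For every non-empty connected Souslin space $Y$, there is an environment in which some connected component of $H_i$ is homotopy equivalent to $Y$.*

The proof, in Appendix C, uses countably many copies of Example 1 to force a belief on $Y$ to be a point mass. Its conditioning events include open sets that are not closed, so it needs De Vito's version of the canonical space. The conclusion is weaker than that of Theorem 1: it concerns one component, and only its homotopy type. We do not classify canonical spaces of infinite environments up to homeomorphism.

## 6 Discussion

**Conditioning events from games.** Let $S$ be finite and $S\in\mathcal B$. Consider the following game. Player $j$ chooses $s\in S$. Without observing $s$, player $i$ chooses $B\in\mathcal B$. If $s\in B$, she is told only this and moves once more; otherwise the game ends.

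This game has perfect recall, and the sets of $j$'s strategies that allow $i$'s information sets are exactly the members of $\mathcal B$. So every family in Lemma 3 describes what a player can learn about her co-player in some finite game. Including her own strategy set $S_i$ in the state, with conditioning events $B\times S_i$, does not change the shape of $H_i$: apply Proposition 1 with $T=S_i\times H_j$.

One may instead condition on the sets of strategy *profiles* that reach a player's information sets. With perfect recall and no chance moves, any two such sets are nested or disjoint, so Theorem 2.(i) gives a cube. The two modelling conventions can thus produce non-homeomorphic canonical spaces for the same game.

**The projections need not be open.** Proposition B.1 in De Vito (2023) states that the projections $H_i^{n+1}\to H_i^n$ are surjective and open. Openness fails in general. Let $S=\{0,1,2,3\}$ and $\mathcal B_i=\{S,B,B'\}$, where $B=\{1,2\}$ and $B'=\{1,3\}$. Let $T$ contain distinct points $t$ and $t'$, and consider the open set
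$$O:=\{\mu\in\Delta^{\mathcal B_i}(S\times T):\mu(\cdot|B)\ne\mu(\cdot|B')\}.$$
Listing beliefs in the order $S,B,B'$, let $\nu_\lambda:=((1-\lambda)\delta_0+\lambda\delta_1,\ \delta_1,\ \delta_1)$.

The CPS $(\delta_{(0,t)},\delta_{(1,t)},\delta_{(1,t')})$ shows that $\nu_0\in\pi(O)$. If $\lambda>0$ and $\pi(\mu)=\nu_\lambda$, then $\mu(\cdot|B)$ and $\mu(\cdot|B')$ both equal the conditional of $\mu(\cdot|S)$ on $\{1\}\times T$. So $\nu_\lambda\notin\pi(O)$, and $\pi(O)$ is not open.

Taking $T=H_j^1$ shows that $H_i^2\to H_i^1$ is not open. Taking $T=H_j$ shows that no homeomorphism $H_i\cong H_i^1\times Q$ commutes with the projections onto $H_i^1$ in this example. De Vito's main theorems use only the surjectivity in Proposition B.1 and are unaffected, as is Fact 4.

## Appendix A. Proofs for Section 3

**Proof of Proposition 1.** Let $F(T)$ denote either $\Delta^{\mathcal B}(S\times T)$ or $\widehat\Delta^{\mathcal B}(S\times T)$, and let $F$ be the corresponding space on $S$. The sets $\{s\}\times T$ are clopen, so the conditions $\mu(B\times T|B)=1$ and (3.2) are preserved under weak limits. Hence $F(T)$ is compact. If $T_0$ is finite, then $F(T_0)$ is cut out of a product of simplices by polynomial equations, and by Hilbert's basis theorem finitely many suffice. So $F(T_0)$ and $F$ are compact ANRs.

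Choose a metric $d\le1$ on $T$. Let the distance between $(s,t)$ and $(s',t')$ be $d(t,t')$ if $s=s'$, and $1$ otherwise. The topology of $F(T)$ is induced by the Kantorovich metric
$$D(\mu,\mu'):=\max_{B\in\mathcal B}\ \sup_f\left|\int f\,d\mu(\cdot|B)-\int f\,d\mu'(\cdot|B)\right|,$$
where $f$ ranges over the $1$-Lipschitz functions.

Fix $\varepsilon\in(0,1)$. Choose a finite set $T_0=\{t_1,\dots,t_N\}\subseteq T$ and a continuous partition of unity $(\phi_k)$ on $T$ such that $\phi_k$ vanishes outside the $\varepsilon$-ball around $t_k$. For $\mu\in F(T)$, define
$$\rho(\mu)(\{(s,t_k)\}|B):=\int_{\{s\}\times T}\phi_k(t)\,d\mu(\cdot|B).$$
This operation is continuous and linear, and it preserves marginals on $S$. It also commutes with restriction to $A\times T$ for each $A\subseteq S$. Hence it preserves (3.2), and maps $F(T)$ into $F(T_0)\subseteq F(T)$. No mass moves by more than $\varepsilon$, so $D(\mu,\rho(\mu))\le\varepsilon$.

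By Lemma 1, the segment from $\mu$ to $\rho(\mu)$ lies in $F(T)$, and it has diameter at most $\varepsilon$. Fact 1 shows that $F(T)$ is an ANR.

Since $T$ is infinite, there is $t^*\in T\setminus T_0$. The map
$$\rho'(\mu):=(1-\varepsilon)\mu+\varepsilon\,\sigma_{t^*}(\pi(\mu))$$
takes values in $F(T)$ and is $\varepsilon$-close to the identity. Every array in its image gives positive probability to $S\times\{t^*\}$, so $\rho$ and $\rho'$ have disjoint images. By Fact 2, $F(T)$ is a $Q$-manifold.

Finally, $\pi:F(T)\to F$ is a CE map by Lemma 1. Fact 3 gives $F(T)\cong F(T)\times Q\cong F\times Q$. ∎

**Proof of Lemma 2.** Write $W=\mathbb Z_\ell$, let $y_k$ be the value of $k\to k+1$, and let $f(y):=\prod_k y_k-\prod_k(1-y_k)$.

Part (i): We first show that $W$ has a prior if and only if it is balanced. The linear system $p_ky_k-p_{k+1}(1-y_k)=0$ has determinant $f(y)$, which proves necessity.

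Suppose that $f(y)=0$. If every $y_k$ lies in $(0,1)$, the recursion $p_{k+1}=p_ky_k/(1-y_k)$ closes up and gives a positive solution. Otherwise both products vanish. Then there are $k<k'<k+\ell$ such that $y_k=1$, $y_{k'}=0$, and all values in between lie in $(0,1)$. Set $p_{k+1}=1$, apply the recursion up to $p_{k'}$, and set $p=0$ elsewhere. In both cases, normalizing gives a prior.

Now let $p$ be a prior on a crown. If $p(W)>0$, conditioning on $W$ gives a prior on $W$, so $W$ is balanced. If $p(W)=0$, some pendant vertex has positive probability while its neighbor is null. By (3.3), it has probability one given its edge.

Conversely, if a pendant vertex has probability one given its edge, the point mass on it is a prior. If there is no such vertex and $W$ is balanced, take a prior on $W$, solve (3.3) for the mass of each pendant vertex, and normalize.

Part (ii): If $J\neq\emptyset$, the set consists of the vectors that equal one on $J$ and have a zero outside $J$. It is empty if $J$ contains every edge. Otherwise it is star-shaped about the indicator vector of $J$.

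Let $J=\emptyset$, and write $\mathbf 1$ for the vector of ones. For $y\in[0,1]^\ell$, consider $t\mapsto f(y+t\mathbf 1)$ on $[-\min y,\,1-\max y]$. This function is non-positive at the left endpoint and non-negative at the right one. It is strictly increasing unless the interval is a point. So it has a unique zero $t(y)$, which is continuous in $y$ because its graph is compact. The map $y\mapsto y+t(y)\mathbf 1$ retracts the cube onto $\{f=0\}$, which is therefore contractible. ∎

## Appendix B. Proof of Lemma 3

**The conditioning events.** Let $K$ have vertex set $\{1,\dots,n\}$, and let $m:=2n+2$. Identify $V:=\mathbb Z_4\times\mathbb Z_m$ with a subset of $S$, and fix $*\in S\setminus V$. Give $V$ three kinds of edges:

- horizontal edges $(r,c)\to(r,c+1)$;
- vertical edges $(r,c)\to(r+1,c)$;
- chords $a_k\to b_k$, where $a_k:=(0,2k-2)$ and $b_k:=(2,2k)$, for $k=1,\dots,n$.

The rows $R_r:=\{r\}\times\mathbb Z_m$ and columns $L_c:=\mathbb Z_4\times\{c\}$ are directed cycles, which we call **lines**. The family $\mathcal B$ consists of $S$, all edges, and the following sets:

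(a) $L_c\cup\{(r,c+1)\}$, for all $(r,c)$;

(b) $R_r\cup\{(r+1,c)\}$, for all $(r,c)\ne(0,1)$;

(c) $R_0\cup\{(1,1),b_1\}$;

(d) $R_0\cup\{b_1,\dots,b_n\}$;

(e) $R_2\cup\{a_k:k\in N\}$, for each minimal non-face $N$ of $K$.

The ends of a chord are two rows and two columns apart. No two $a_k$ are adjacent, no two $b_k$ are adjacent, and $(1,1)$ is not adjacent to $b_1=(2,2)$. Hence each set in (a)–(e) is a crown.

Each crown contains exactly one line. The pendant sets of two different crowns on the same line are incomparable; for (c) and (d), this uses $n\ge2$. So no crown contains another. The only proper inclusions in $\mathcal B\setminus\{S\}$ are those of edges in crowns.

We connect $\Delta^{\mathcal B}(S)$ to $|K|$ by CE maps between compact semialgebraic sets:
$$\Delta^{\mathcal B}(S)\longrightarrow P_1\longleftarrow P_2\longrightarrow P_3\longrightarrow|K|.$$
The lemma then follows from Fact 3.(ii).

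**Step 1: keeping only the edges.** Map each CPS to its vector $y$ of edge values, and let $P_1$ be the image. Write $x_k$ for the value of the chord $a_k\to b_k$, so that $x\in[0,1]^n$ is part of $y$.

This map is a composition of two CE maps. The first forgets $\mu(\cdot|S)$. Given the other beliefs, the chain rule is linear in $\mu(\cdot|S)$ and is satisfied by $\delta_*$, so the fibers are non-empty and convex. The second forgets the beliefs given crowns. Its fibers are products of convex sets of priors. (Fact 3.(ii) is applied to each of the two maps.)

Say that a line is **satisfied** if every crown on it has a pendant vertex with probability one given its edge. By Lemma 2.(i),
$$P_1=\{y:\text{every line is balanced or satisfied}\}.$$
From (a)–(e) we read off the following.

- Column $L_c$ is satisfied if and only if all horizontal edges with tail in $L_c$ have value one.
- For row $R_r$ to be satisfied, all vertical edges with tail in $R_r$ must have value one, except that the edge $(0,1)\to(1,1)$ is exempt when $x_1=1$. The only other requirements are $\max x=1$ for $R_0$, and $\operatorname{supp}x\in K$ for $R_2$. Here the empty set counts as a face.

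**Step 2: adding weights.** Give each row $R_r$ a weight $u_r\in[0,1]$ and each column $L_c$ a weight $v_c\in[0,1]$. Let $P_2$ be the set of triples $(y,u,v)$ such that

- every line of weight less than one is balanced, and
- every line of positive weight is satisfied.

Each condition is a union of two closed conditions, so $P_2$ is compact. The projection $(y,u,v)\mapsto y$ maps $P_2$ onto $P_1$. Its fibers are products of copies of $\{0\}$, $\{1\}$ and $[0,1]$, so it is a CE map.

**Step 3: forgetting the grid.** Let $P_3$ be the image of $P_2$ under $(y,u,v)\mapsto(x,u,v)$. For fixed $(x,u,v)$, the conditions on horizontal and vertical edges split line by line.

- The edges of $R_r$ must be balanced if $u_r<1$. The one with tail $(r,c)$ must have value one if $v_c>0$.
- The edges of $L_c$ must be balanced if $v_c<1$. The one with tail $(r,c)$ must have value one if $u_r>0$, unless $(r,c)=(0,1)$ and $x_1=1$.

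For a line of weight one, these conditions define a face of a cube. For any other line, they define one of the sets in Lemma 2.(ii). Hence every non-empty fiber is a product of contractible sets, and $P_2\to P_3$ is a CE map.

Lemma 2.(ii) also tells us which fibers are non-empty. We find that $(x,u,v)\in P_3$ if and only if all of the following hold:

1. $u_0=0$ or $\max x=1$;
2. $u_2=0$ or $\operatorname{supp}x\in K$;
3. $u=\mathbf 1$ or $\min v=0$;
4. if $\min u>0$, then $v_c=1$ for all $c\ne1$, and $\max\{v_1,x_1\}=1$.

**Step 4: collapsing a contractible set.** Let
$$Z:=\{(x,u,v)\in P_3:\min u=0\text{ or }x_1=1\}.$$
We contract $Z$ in three stages, each parametrized by $\lambda\in[0,1]$.

First replace $v_1$ by $v_1-\lambda\min v$. Points with $\min v=0$ do not move. At any other point of $Z$, condition 3 gives $u=\mathbf 1$. Hence $x_1=1$, and condition 4 gives $v_c=1$ for $c\neq1$. Such a point stays in $Z$ and ends with $v_1=0$.

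Next, on $Z\cap\{\min v=0\}$, replace $u$ by $(1-\lambda)u$. Condition 3 holds throughout because $\min v=0$. No zero coordinate of $u$ becomes positive, so conditions 1, 2 and 4 and membership in $Z$ are preserved.

We arrive in the set $[0,1]^n\times\{0\}\times\{v:\min v=0\}$. It is contained in $Z$ and star-shaped about the origin. Thus $Z$ is contractible.

At a point of $P_3\setminus Z$, condition 4 gives $v=\mathbf 1$, and then condition 3 gives $u=\mathbf 1$. Therefore
$$P_3\setminus Z=\Big\{(x,\mathbf 1,\mathbf 1):x_1<1,\ \max_{k\ge2}x_k=1,\ \operatorname{supp}x\in K\Big\}.$$
(The conditions $\max x=1$ and $\operatorname{supp}x\in K$ define the usual cubical model of $K$; see Buchstaber and Panov 2015.)

Let $\theta:=(1-x_1)\min u$, and define $g:P_3\to|K|$ by normalizing the vector
$$(1-\theta,\ \theta x_2,\ \dots,\ \theta x_n)$$
to have sum one. On $Z$, this vector is $e_1:=(1,0,\dots,0)$. Off $Z$, it is $(x_1,(1-x_1)x_2,\dots,(1-x_1)x_n)$. This has the same support as $x$, and that support contains some $k\ge2$. So $g$ is well defined and continuous, and $g^{-1}(e_1)=Z$.

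Finally, let $p\in|K|\setminus\{e_1\}$ and $q:=\max_{k\ge2}p_k>0$. Then $p$ has exactly one preimage, given by $x_1=p_1/(p_1+q)$ and $x_k=p_k/q$ for $k\ge2$. Hence $g$ is a CE map. ∎

## Appendix C. Proofs for Sections 5.2 and 5.3

**Consistent CPSs on a finite set.** Consider the arrays in $\prod_{B\in\mathcal B}\Delta(B)$ that satisfy
$$\prod_{\ell=1}^L\mu(s_\ell|B_\ell)=\prod_{\ell=1}^L\mu(s_\ell|B_{\ell+1})\tag{C.1}$$
whenever $B_1,\dots,B_L\in\mathcal B$, $B_{L+1}=B_1$ and $s_\ell\in B_\ell\cap B_{\ell+1}$. Morton (2013, Theorems 3.2 and 4.3 of the arXiv version) shows that $\mu\mapsto\sum_B\mu(\cdot|B)$ maps this set bijectively onto the Minkowski sum $\sum_B\Delta(B)$, a convex polytope. By compactness, the map is a homeomorphism.

For Theorem 2.(ii), we check that (C.1) is equivalent to consistency. Summing (C.1) over $s_L\in E$ and over $s_\ell\in B_\ell\cap B_{\ell+1}$ for $\ell<L$ gives (3.1). The case $L=2$ includes the chain rule.

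Conversely, assume (3.1), and put $\alpha_\ell:=\mu(B_\ell\cap B_{\ell+1}|B_\ell)$ and $\beta_\ell:=\mu(B_\ell\cap B_{\ell+1}|B_{\ell+1})$. The list $B_1,\dots,B_L,B_1$ with $E=B_1$ gives $\prod\alpha_\ell=\prod\beta_\ell$. Lists of length two give $\mu(s_\ell|B_\ell)\beta_\ell=\mu(s_\ell|B_{\ell+1})\alpha_\ell$. If $\prod\alpha_\ell>0$, multiply these equations and cancel to obtain (C.1). Otherwise both sides of (C.1) vanish. ∎

**Proof of Theorem 3.** If $Y$ is a point, replace it by $[0,1]$. Since $Y$ is separable and metrizable, there are pairs $(U_{k,0},U_{k,1})$, $k\in\mathbb N$, of non-empty open sets with disjoint closures, such that any two distinct points lie in the two members of some pair. In particular, these sets cover $Y$.

*The environment.* For each $k\in\mathbb N$ and $b\in\{0,1\}$, take two new copies of $(G,\mathcal G)$ from Example 1. In the first copy, $G_{k,b}$, mark one state $a_{k,b}$. In the second copy, $V_{k,b}$, replace one state by the whole set $U_{k,b}$, in every event that contains that state.

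Let $S$ be the topological sum of $Y$ and a countable discrete set, which consists of all the new states and one more state $*$. This is a Souslin space. Both players have the family $\mathcal B$ that consists of the events of all copies, together with
$$S,\qquad Y,\qquad D_k:=\{a_{k,0},a_{k,1}\},\qquad C_{k,b}:=Y\cup V_{k,b}\cup G_{k,1-b}\cup\{a_{k,b}\}.$$

Every event of a copy contains a new state of that copy, and every event of $G_{k,b}$ contains an unmarked state. So there are only three kinds of proper inclusions in $\mathcal B$:

- inclusions within a copy;
- inclusions in $S$;
- inclusions in $C_{k,b}$ of $Y$, of $D_k$, and of the events of $V_{k,b}$ and $G_{k,1-b}$.

*A set of first-order beliefs.* Each $\mu\in\Delta^{\mathcal B}(S)$ induces an element of $\Delta^{\mathcal G}(G)$ for each copy; for $V_{k,b}$, collapse $U_{k,b}$ to a point. This element depends continuously on $\mu$, because the new states are isolated in $S$. Let $A$ be the set of CPSs that induce $\gamma$ in every copy. Since $\gamma$ is isolated, $A$ is an intersection of clopen sets.

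We now describe $A$. Within $G_{k,b}$, all beliefs are fixed. Within $V_{k,b}$, each of the two edges with head $U_{k,b}$ carries an arbitrary element of $\Delta(U_{k,b})$. The crown in which that edge is pendant carries the same measure, and all other beliefs are fixed.

By (3.4), each copy is null given any conditioning event that contains it. The copies cover $S\setminus\{*\}$, so $\mu(\cdot|S)=\delta_*$. This belief satisfies the chain rule with every other event.

Put $\eta:=\mu(\cdot|Y)$, $x_k:=\mu(a_{k,1}|D_k)$ and $\lambda_{k,b}:=\mu(Y|C_{k,b})$. By (3.4) and the chain rule for $Y$,
$$\mu(\cdot|C_{k,b})=\lambda_{k,b}\,\eta+(1-\lambda_{k,b})\,\delta_{a_{k,b}}.$$
The remaining instances of the chain rule concern the events of $V_{k,b}$ and the event $D_k$. They hold if and only if
$$\lambda_{k,b}\,\eta(U_{k,b})=0,\qquad\text{and}\qquad\lambda_{k,b}=1\ \text{ or }\ x_k=b.\tag{C.2}$$

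All these parameters are continuous functions of $\mu$, since $Y$ is clopen in $S$, and they determine $\mu$ continuously. Hence $A$ is homeomorphic to the product of the convex set $\prod_{k,b}\Delta(U_{k,b})^2$ and the set $A'$ of solutions $(\eta,x,\lambda)$ of (C.2).

*The homotopy type of $A$.* By (C.2), $\eta(U_{k,b})>0$ implies $x_k=b$. So $\eta$ cannot give positive probability to both members of a pair. Its support is therefore a single point: $\eta=\delta_y$ for some $y\in Y$.

For fixed $k$, the second condition in (C.2) says that $(\lambda_{k,0},x_k,\lambda_{k,1})$ lies on the polygonal arc through
$$(0,0,1),\quad(1,0,1),\quad(1,1,1),\quad(1,1,0).$$
Parametrize this arc by $\tau_k\in[0,1]$. Then $\lambda_{k,b}=0$ if and only if $\tau_k=b$. Since $y\mapsto\delta_y$ is an embedding,
$$A'\cong\{(y,\tau)\in Y\times[0,1]^{\mathbb N}:\tau_k=b\text{ whenever }y\in U_{k,b}\}.$$

By Urysohn's lemma, there are continuous $f_k:Y\to[0,1]$ equal to $b$ on $U_{k,b}$. Moving each $\tau_k$ linearly to $f_k(y)$ is a deformation retraction of $A'$ onto the graph of $(f_k)_k$, which is homeomorphic to $Y$. So $A$ is homotopy equivalent to $Y$.

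By Fact 4 and Lemma 1, the preimage of $A$ in $H_i$ is homotopy equivalent to $Y$, and hence connected. It is also an intersection of clopen sets, so it is a connected component of $H_i$. ∎
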